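# Bias and Variance of k-Nearest Neighbor Density Estimates by Deletion of Observations

Claude

*Autonomous unpublished manuscript*

A short proof is given of the Mack–Rosenblatt expansions for the bias and variance of k-nearest neighbor density estimates, at a point where a bounded density is positive and locally smooth. The bias expansion is obtained under its original assumptions. The variance expansion is obtained under its original assumptions when $k=O(n^{2/(p+2)})$, where $p$ is the dimension. For every other sequence $k$ an example shows that those assumptions are insufficient. No such restriction on $k$ is needed if, for instance, the weight function has bounded support or the density is globally Lipschitz.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ is a random sample from a *bounded* density $f$ on $\mathbb R^p$, and fix a point $x$ with $f(x)>0$. Write $R$ for the $k$th smallest of the Euclidean distances $\|x-X_l\|$. We study the estimate

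$$f_n(x)=\frac1{nR^p}\sum_{l=1}^n w\left(\frac{x-X_l}{R}\right).\tag{1}$$

Throughout, $w$ is a *bounded integrable* Borel function with $\int w(u)\,du=1$, and $k=k(n)$ satisfies $k\to\infty$ and $k/n\to0$.

The case of a uniform weight is due to Loftsgaarden and Quesenberry [3], and its bias and variance were treated heuristically in [2]. Consistency for more general weights is proved in [6]. The expansions considered here are those of Mack and Rosenblatt [4]. They condition on $R$, split the variance into two parts whose leading terms partly cancel, and control one part by Gaussian bounds and truncated moments for the beta density. Conditioning on $R$ is also the method of [5]. Rates of convergence for the uniform weight are given in [9], and an empirical process treatment of nearest neighbor averages in [7]. We know of no proof of the two expansions for general $w$ other than that of [4].

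Let $c=\pi^{p/2}/\Gamma((p+2)/2)$ be the volume of the unit ball, and let $\Sigma$ be the uniform probability distribution on its surface. Put

$$m(r)=\int w(u)f(x-ru)\,du,\qquad Q(f)(x)=\sum_{\alpha,\beta}D_\alpha D_\beta f(x)\int u_\alpha u_\beta w(u)\,du,\tag{2}$$

the latter whenever the partial derivatives and moments exist. We begin with the variance.

**THEOREM 1.** *Let $f$ be Lipschitz in a neighborhood of $x$, and let $\int\|u\|^s|w(u)|\,du<\infty$ for some $s\ge1$. Then*

$$\operatorname{Var}f_n(x)=\frac{cf^2(x)}{k}\int w^2(u)\,du+o\left(\frac1k+\Big(\frac kn\Big)^{2s/p}\right).\tag{3}$$

*Moreover,*

$$\operatorname{Var}f_n(x)=\frac{cf^2(x)}{k}\int w^2(u)\,du+o\left(\frac1k\right)\tag{4}$$

*if either of the following conditions holds:*

(a) $k=O(n^{2s/(p+2s)})$;

(b) *$m$ is Lipschitz near $r=0$.*

*Condition* (b) *is satisfied if $w$ has bounded support, or if $f$ is Lipschitz on $\mathbb R^p$, or if $w$ is locally Lipschitz with $\int\|u\|^2\|\nabla w(u)\|\,du<\infty$, as the Gaussian weight is.*

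For the bias we have the following.

**THEOREM 2.** *Let $f$ be twice continuously differentiable in a neighborhood of $x$, and suppose that*

$$\int\|u\|^2|w(u)|\,du<\infty,\qquad\int u\,w(u)\,du=0.\tag{5}$$

*Then*

$$Ef_n(x)=f(x)+\frac{Q(f)(x)}{2(cf(x))^{2/p}}\Big(\frac kn\Big)^{2/p}+\frac{cf(x)}k\int w\,d\Sigma+o\left(\Big(\frac kn\Big)^{2/p}+\frac1k\right).\tag{6}$$

This is exactly Theorem 2 of [4]. Theorem 1 of [4] asserts (4) for $s=1$ with neither (a) nor (b), provided that $f$ is continuously differentiable near $x$ and $P(\|X_1-x\|\ge r)=O(r^{-\alpha})$ for some $\alpha>0$. We do not prove the assertion in that generality, because it is false.

**THEOREM 3.** *Suppose that $k/n^{2/(p+2)}$ is unbounded. Then there are a continuous density $f$ of compact support, constant and positive near $x$, and a bounded weight function $w$ with $\int w=1$ and $\int\|u\|\,|w(u)|\,du<\infty$, such that*

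$$\limsup_{n\to\infty}\,k\operatorname{Var}f_n(x)=\infty.$$

Thus the printed variance theorem is true for a given sequence $k(n)$ if and only if $k=O(n^{2/(p+2)})$. Theorem 1(a) proves it for all these sequences, without the tail assumption. Under (5) one may take $s=2$ in (3), so the first order expansion of the mean square error used in [4] is unaffected.

The idea of the proof is that an observation not on the sphere of radius $R$ can be deleted at the cost of at most a shift in rank. The shifted radius is independent of the deleted observation. Deleting one or two observations therefore gives exact moment formulas, and the Schwarz inequality undoes the shift. The variance is then read off as for a kernel estimate. We need no conditional variance decomposition, no approximation of the beta density, and no truncated moments.

The beta representation of $R$, the separation into inner, outer and boundary terms, and the evaluation of the boundary term are taken from [4]. Deletion is itself a familiar device. The shift in rank appears in [8, §7.2] for regression, and two observations are removed in the covariance calculations of [1] for integral functionals.

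Theorems 1 and 2 are proved in §§2–3. Theorem 3 is not needed for them and is proved in §4.

## 2. Preliminary Comments

Replacing $X_l$ by $x-X_l$ does not change $Q$, so we may assume that

$$x=0,\qquad f_n=\frac1{nR^p}\sum_l w(X_l/R),\qquad m(r)=\int w(u)f(ru)\,du.$$

From now on $f$ is Lipschitz near $0$, $a=f(0)$, and $n$ is large. We write $\operatorname{sd}$ for standard deviation and $C$ for constants independent of $n$.

The function $G(r)=P(\|X_1\|<r)$ is continuous, so ties among the distances have probability zero. Also $G(r)\sim car^p$ as $r\downarrow0$. The variable $T=G(R)$ is the $k$th order statistic of $n$ uniform variables. For fixed integers $i,j$ of either sign, the relation $\Gamma(z+1)=z\Gamma(z)$ gives

$$E[T^i(1-T)^j]=\frac{B(k+i,\,n-k+1+j)}{B(k,\,n-k+1)}=\Big(\frac kn\Big)^i\Big(1-\frac kn\Big)^j\big(1+O(1/k)\big).\tag{7}$$

In particular, $Z=nT/k$ satisfies $E(Z-1)^2=O(1/k)$, and each fixed real power of $Z$ has bounded expectation. Define $\rho$ by $G(\rho)=k/n$. Then

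$$\rho^p\sim\frac{k}{nca},\qquad R/\rho\to1\quad\text{in probability}.\tag{8}$$

For fixed $i,j\ge0$, delete $X_1,\dots,X_{i+j}$ and let $R_{ij}$ be the $(k-i)$th smallest of the remaining distances. Thus $R_{00}=R$, and $R_{ij}$ is independent of the deleted observations. We shall use the following **deletion rule**.

*The points $X_1,\dots,X_i$ lie strictly inside the sphere of radius $R$, and $X_{i+1},\dots,X_{i+j}$ strictly outside it, if and only if the same is true for the sphere of radius $R_{ij}$. In that event $R=R_{ij}$.*

Indeed, in either case the sphere passes through a retained point and encloses exactly $i$ deleted and $k-i-1$ retained points.

The next lemma contains all that we need about the distribution of these radii.

**LEMMA.** *Let $\phi$ be a Borel function on $(0,\infty)$.*

(i) *If $\phi$ is bounded outside every neighborhood of $0$, and $\phi(r)=(\lambda+o(1))r^\gamma$ as $r\downarrow0$ for some real $\lambda,\gamma$, then $E\phi(R_{ij})=(\lambda+o(1))\rho^\gamma$.*

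(ii) *If $\phi$ is bounded, and Lipschitz near $0$, then $\operatorname{sd}\phi(R)=O(\rho k^{-1/2})=o(k^{-1/2})$.*

(iii) *If $\phi$ is bounded, then $E\phi(R_{ij})=E\phi(R)+O(k^{-1/2}\operatorname{sd}\phi(R))$.*

*Proof.* (i) Passing from $(k,n)$ to $(k-i,n-i-j)$ multiplies $\rho$ by $1+o(1)$, so it is enough to treat $R$. The function $\theta=\phi/G^{\gamma/p}$ is bounded and tends to $\lambda(ca)^{-\gamma/p}$ at $0$. Hence

$$(n/k)^{\gamma/p}\phi(R)=\theta(R)Z^{\gamma/p}$$

tends to that constant in probability. It is bounded in $L^2$, so its mean has the same limit. Now use (8).

(ii) Choose $\delta$ so that $\phi$ is Lipschitz on $(0,\delta]$ and $f(y)\ge a/2$ for $\|y\|\le\delta$. Put $R'=\min(R,\delta)$. Since $\phi$ is bounded and eventually $\rho\le\delta/2$, we have $|\phi(R)-\phi(\rho)|\le C|R'-\rho|$. On the other hand,

$$\frac kn|Z-1|\ge|G(R')-G(\rho)|\ge\frac{ca}2\,|(R')^p-\rho^p|\ge\frac{ca}2\,\rho^{p-1}|R'-\rho|.$$

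By (8), $|\phi(R)-\phi(\rho)|\le C\rho|Z-1|$, and (ii) follows.

(iii) The law of $R_{ij}$ is a constant multiple of $G^{k-i-1}(1-G)^{n-k-j}\,dG$. Hence $E\phi(R_{ij})=E[L\phi(R)]$, where $L$ is $T^{-i}(1-T)^{-j}$ divided by its mean. We have $EL=1$, and $EL^2=1+O(1/k)$ by (7). Apply the Schwarz inequality to

$$E\phi(R_{ij})-E\phi(R)=\operatorname{Cov}(L,\phi(R)).\qquad∎$$

## 3. Proofs of the Theorems

One proposition reduces both the variance and the bias to properties of the nonrandom function $m$. Put $\sigma=\operatorname{sd}m(R)$, and let $\varepsilon_n$ stand for any quantity of the form $O(\sigma k^{-1/2})+o(1/k)$.

**PROPOSITION.** *If $f$ is Lipschitz near $0$, then*

$$\operatorname{Var}f_n=\frac{ca^2}k\int w^2(u)\,du+\sigma^2+\varepsilon_n,\tag{9}$$

$$Ef_n=Em(R)+\frac{ca}k\int w\,d\Sigma+\varepsilon_n.\tag{10}$$

*Proof.* Write $f_n=S+V$, where $V$ is the term contributed by the $k$th neighbor and

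$$S=\frac1n\sum_l\xi_l,\qquad\xi_l=R^{-p}w(X_l/R)\,1(\|X_l\|\ne R).$$

The $\xi_l$ are exchangeable. They are square integrable by part (i) of the Lemma. Split $m=I+J$, where

$$I(r)=\int_{\|u\|<1}w(u)f(ru)\,du,\qquad J(r)=\int_{\|u\|>1}w(u)f(ru)\,du,$$

and let $I_2,J_2$ be the same integrals with $w^2$ in place of $w$. These four functions are bounded.

Distinguish cases according as $X_1$, or each of $X_1$ and $X_2$, is inside or outside the sphere. In each case replace $R$ by the appropriate $R_{ij}$ according to the deletion rule, and integrate out the deleted observations. This gives the exact formulas

$$E\xi_1=EI(R_{10})+EJ(R_{01}),\tag{11}$$

$$E\xi_1\xi_2=E[I(R_{20})^2]+2E[I(R_{11})J(R_{11})]+E[J(R_{02})^2],\tag{12}$$

$$E\xi_1^2=E[R_{10}^{-p}I_2(R_{10})]+E[R_{01}^{-p}J_2(R_{01})].\tag{13}$$

The function $I$ is Lipschitz near $0$, so $\operatorname{sd}I(R)=o(k^{-1/2})$ by (ii). Consequently $\operatorname{sd}J(R)\le\sigma+o(k^{-1/2})$. For uniformly bounded variables one has $\operatorname{sd}(YY')\le C(\operatorname{sd}Y+\operatorname{sd}Y')$. Therefore, by (iii), every $R_{ij}$ in (11) and (12) may be replaced by $R$ with an error $\varepsilon_n$:

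$$E\xi_1=Em(R)+\varepsilon_n,\qquad E\xi_1\xi_2=E[m(R)^2]+\varepsilon_n.\tag{14}$$

By dominated convergence, $I_2$ and $J_2$ have limits at $0$ whose sum is $a\int w^2$. So (13), (i) and (8) give

$$\frac1nE\xi_1^2=\frac{a\int w^2+o(1)}{n\rho^p}=\frac{ca^2}k\int w^2+o(1/k).$$

Substitute this and (14) into

$$\operatorname{Var}S=\frac1nE\xi_1^2+\Big(1-\frac1n\Big)E\xi_1\xi_2-(E\xi_1)^2.$$

Since $1/n=o(1/k)$, we obtain (9) with $S$ in place of $f_n$.

It remains to add $V$. As $|V|\le C/(nR^p)$, part (i) gives $EV^2=O(k^{-2})$. Also $\operatorname{sd}S=O(\sigma+k^{-1/2})$. Adding $V$ thus changes the variance by $O(\sigma/k+k^{-3/2})$, which proves (9).

Given all the distances, the direction of the $k$th neighbor has density proportional to $f(Ru)$ with respect to $\Sigma$. Hence $EV=n^{-1}E[R^{-p}b(R)]$, where

$$b(r)=\int w(u)f(ru)\,d\Sigma(u)\Big/\int f(ru)\,d\Sigma(u),$$

with the convention $0/0=0$. The function $b$ is bounded and tends to $\int w\,d\Sigma$ at $0$. By (i) and (8), $EV=(ca/k)\int w\,d\Sigma+o(1/k)$. Together with $ES=E\xi_1$ and (14), this proves (10). ∎

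*Proof of Theorem 1.* Let $\tilde f$ be a bounded Lipschitz function on $\mathbb R^p$ that agrees with $f$ on a ball $\|y\|\le\delta$. For example, compose $f$ with the nearest point projection onto a small ball. Write $m=m_1+m_2$, where $m_1(r)=\int w(u)\tilde f(ru)\,du$. Both parts are bounded. The first is Lipschitz because $\int\|u\|\,|w(u)|\,du<\infty$, and the second satisfies

$$|m_2(r)|\le C\int_{\|u\|>\delta/r}|w(u)|\,du\le Cr^s\int_{\|u\|>\delta/r}\|u\|^s|w(u)|\,du=o(r^s).$$

Applying (ii) to $m_1$ and (i) to $m_2^2$, we get $\sigma=o(k^{-1/2}+\rho^s)$. Now (9) gives (3).

Under (a) we have $(k/n)^{2s/p}=O(1/k)$, so (3) becomes (4). Under (b), part (ii) gives $\sigma=o(k^{-1/2})$, so (9) becomes (4).

Finally we check the three sufficient conditions for (b). If $w$ has bounded support, then $m_2$ vanishes near $0$. If $f$ is globally Lipschitz, take $\tilde f=f$. In the third case write

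$$m(r)-a=\int r^{-p}w(y/r)\,(f(y)-a)\,dy,$$

and note that $|f(y)-a|\le C\|y\|$ for all $y$. The derivative of $r^{-p}w(y/r)$ with respect to $r$ is almost everywhere $-r^{-p-1}v(y/r)$, where $v(u)=pw(u)+u\cdot\nabla w(u)$. By Fubini's theorem, $m$ has Lipschitz constant at most $C\int\|u\|\,|v(u)|\,du<\infty$. ∎

*Proof of Theorem 2.* Write

$$f(y)=a+y\cdot\nabla f(0)+\frac12\sum_{\alpha,\beta}y_\alpha y_\beta D_\alpha D_\beta f(0)+\|y\|^2\eta(y).$$

By Taylor's theorem $\eta(y)\to0$ as $y\to0$. Since $f$ is bounded, $\eta$ is bounded on $\mathbb R^p$. Then (5) and dominated convergence give

$$m(r)-a=\big(\tfrac12Q(f)(0)+o(1)\big)r^2.$$

By (i),

$$Em(R)=a+\tfrac12Q(f)(0)\rho^2+o(\rho^2),\qquad\sigma^2\le E(m(R)-a)^2=O(\rho^4).$$

Hence $\varepsilon_n=o(\rho^2+1/k)$, and (6) follows from (10) and (8). ∎

## 4. Comparison with Kernel Estimates and the Range of k

The kernel estimate with nonrandom bandwidth $\rho$ has mean $m(\rho)$, and its variance is asymptotic to the first term of (9). The additional term $\sigma^2$ comes from evaluating $m$ at a random bandwidth. By (9), formula (4) holds whenever $k\sigma^2\to0$ and fails whenever $k\sigma^2$ is unbounded.

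To make $k\sigma^2$ unbounded we let oscillations in the tail of $w$ match oscillations of $f$ away from $x$, using a series of Weierstrass type. The oscillations will be odd functions, so that they do not affect the law of $R$.

*Proof of Theorem 3.* We keep the normalization of §2. Let $f_0$ be a continuous radial density of compact support, equal to a constant $a>0$ on $\|y\|\le e^{2\pi}$. For the moment let $R$ and $\rho$ refer to $f_0$.

By (8) and the hypothesis, $\rho\to0$ and $k^{1/2}\rho$ is unbounded. We can therefore choose sample sizes $n_1<n_2<\cdots$, with corresponding values $k_j$ and $\rho_j<1/e$, so that:

- $k_j^{1/2}\rho_j\ge8^j$;
- the intervals $\Delta_j=[-\log\rho_j-1,\,-\log\rho_j+2\pi+1]$ are disjoint;
- at sample size $n_j$, the event $A_j=\{|\log(R/\rho_j)|\le1\}$ has probability at least $1/2$.

Given $A_j$, the variable $\log R$ has a density. By the Riemann–Lebesgue lemma, $\operatorname{Var}(\cos(N\log R)\mid A_j)\to1/2$ as $N\to\infty$ with $j$ fixed. Choose positive integers $N_1<N_2<\cdots$ so that this variance is at least $1/4$ for $N=N_j$. Set

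$$g(t)=1(0\le t\le2\pi)\sum_{j\ge1}2^{-j}\sin N_jt,\qquad h(t)=\sum_{j\ge1}2^{-j}\rho_j\,1(t\in\Delta_j)\sin N_jt,$$

and

$$f(y)=f_0(y)+\frac{a\,y_1}{\|y\|}\,g(\log\|y\|),\qquad w(u)=\frac1c\,1(\|u\|\le1)+\frac{u_1}{\|u\|^{p+1}}\,h(\log\|u\|).$$

Both added terms are odd and vanish on the unit ball. Since $g$ is continuous and $|g|\le1$, $f$ is a continuous density of compact support, equal to $a$ on the unit ball. It has the same function $G$ as $f_0$, and hence the same $\rho$ and the same law of $R$. The weight $w$ is bounded, and

$$\int_{\|u\|>1}\|u\|\,|w(u)|\,du\le pc\int e^t|h(t)|\,dt\le pc\,e^{2\pi+1}.$$

By oddness, $\int w=1$.

For $r\le1$ the uniform part of $w$ contributes $a$ to $m(r)$, and the odd part integrates to zero against $f_0(ru)$. Polar coordinates and $\int u_1^2\,d\Sigma=1/p$ then give

$$m(r)=a+ca\int_0^{2\pi}h(t-\log r)\,g(t)\,dt.$$

If $|\log(r/\rho_j)|\le1$, then $r<1$ and $t-\log r$ stays in $\Delta_j$. By orthogonality of the trigonometric functions,

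$$m(r)=a+\pi ca\,4^{-j}\rho_j\cos(N_j\log r).$$

Therefore, at sample size $n_j$,

$$k_j\sigma^2\ge k_jP(A_j)\operatorname{Var}(m(R)\mid A_j)\ge\tfrac18(\pi ca)^2\,16^{-j}k_j\rho_j^2\ge\tfrac18(\pi ca)^2\,4^j.$$

It follows from (9) that $k_j\operatorname{Var}f_{n_j}\to\infty$. ∎

The step of [4] that fails for this example is in the proof of Proposition 2 there. The second term of formula (22) of that paper is said, by analogy with the first, to have variance $o(1/k)$. In our notation the first term involves $I(R)$ and the second $J(R)$. Smoothness of $f$ near $x$ makes $I$ Lipschitz near $0$, but need not do so for $J$ when $w$ has unbounded support.
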